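\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}

\title{How a Shifted Log-Determinant Makes Invertible Neural Networks Near-Optimal in Both Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{KL}\!\left(#1\,\middle\|\,#2\right)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lnorm}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\yd}{y^\delta}
\newcommand{\dhat}{\hat{\delta}}
\newcommand{\inv}{^{-1}}

\begin{document}
\maketitle

\textbf{Abstract:}
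Can an invertible network that is trained only in the forward direction reconstruct almost as well as the posterior mean? We show that it can, for priors of arbitrary shape and in every dimension, if the forward loss is regularized by $\log|\det(\D\varphi-\frac12A)|$ in place of $\log|\det\D\varphi|$. The trained network deviates from the operator $A$ by at most the noise level. Measured after applying $A$, its inverse is $2$-Lipschitz and has a mean squared error of at most eight times the Bayes risk at twice the noise level. For monotone networks, an excess training loss $\varepsilon$ adds only $16\varepsilon$. We also determine the worst-case error of the unshifted regularizer. It is of the order of the geometric mean of Bayes risk and noise energy, and in dimension $n$ it can exceed the Bayes risk by a factor of order $\sqrt{n/\log n}$. Averaging the inverse over added noise removes this defect.

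\section*{Introduction}
An invertible network $\varphi$ can play two roles in an inverse problem $\yd=Ax+\eta$ on $\R^n$. Evaluated forwards it models the measurement, and evaluated backwards it reconstructs. Each role has an obvious training objective, and each objective is bad for the other role. Fitting the operator returns $A$, whose inverse passes on all of the noise. Fitting the reconstruction returns the posterior mean, whose inverse can be arbitrarily far from $A$.

Heilenkötter \cite{H} asked for training strategies that serve both roles, and proposed to subtract $\delta^2\log|\det\D\varphi|$ from the forward loss, where $\delta$ is the noise level. The optimality condition of this loss resembles Tweedie's formula. Together with experiments in two dimensions, this suggests that the inverse network is a smoothed posterior mean. How well it reconstructs was left open, and there is a reason for doubt. The noise does not influence the minimizer, and training only sees the points $\varphi(x)$ for clean samples $x$. In high dimension, their distribution can be almost singular to that of the measurements on which the inverse is later evaluated.

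We give a quantitative answer. Let
\[
 m(\delta)=\E\norm{Ax-\E(Ax\mid \yd)}^2
\]
be the smallest error that any method can achieve with full knowledge of the prior. It is at most the noise energy $n\delta^2$, and far smaller for informative priors. Our main result is that the minimizer of
\[
 \E\Big(\tfrac12\norm{\varphi(x)-\yd}^2-\delta^2\log\big|\det\big(\D\varphi(x)-\tfrac12A\big)\big|\Big)
\]
satisfies
\begin{equation}\label{eq:headline}
 \E\norm{\varphi(x)-\yd}^2\le 2n\delta^2
 \qquad\text{and}\qquad
 \E\norm{A\varphi\inv(\yd)-Ax}^2\le 8\,m(2\delta).
\end{equation}
No function can bring the first error below $n\delta^2$ or the second below $m(\delta)$. Thus a single network is near-optimal in both directions, although it is never inverted during training. The constants do not depend on the dimension, the conditioning of $A$, or the number and shape of the modes of the prior.

The shift cannot be omitted. Without it, the worst-case reconstruction error is of order $\sqrt{n\delta^2\,m}$, and there are smooth priors for which the exactly trained network does much worse than ignoring the measurement.

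\subsubsection*{Paper Structure and Key Contributions}
After fixing the setting, we collect the inequalities that we need, describe the minimizer of the loss, and discuss earlier work. The main part begins with the mechanism behind our upper bounds: the deterministic residual $\varphi(x)-Ax$ imitates the measurement noise, up to an error of the size of the Bayes risk (Theorem~\ref{thm:coupling}). We use this to prove \eqref{eq:headline}, also for inexact training (Theorem~\ref{thm:main}), and derive bounds for the error in $x$ itself (Corollary~\ref{cor:x}). We then turn to the original loss. Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching upper and lower bounds for its error, and show that averaging over added noise makes it near-optimal as well. We end with examples in closed form.

\section{Problem Setting and Assumptions}
We study
\[
 \yd=Ax+\eta,\qquad x\sim p_X,\quad \eta\sim\Nor(0,\delta^2\Id)\ \text{ independent},
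\]
on $\R^n$. The matrix $A$ is invertible but may be arbitrarily ill-conditioned; singular operators are discussed in Remark~\ref{rem:singular}. As in \cite{H}, the prior density $p_X$ is positive and continuously differentiable. We assume that $\E\norm{x}^2$ and $\E|\log p_X(x)|$ are finite. These assumptions are qualitative and enter none of our constants. The density of $\yd$ is denoted by $p_Y$.

A \emph{network} is a $C^1$-diffeomorphism $f$ of $\R^n$ for which $\norm{f(x)}^2$ and $\log|\det\D f(x)|$ are integrable under the prior. For a shift $a\in[0,\frac12]$ and a weight $\dhat>0$, we consider models $\varphi=aA+f$, where $f$ is a network, and the loss
\begin{equation}\label{eq:loss}
 L_a(\varphi)=\E\Big(\tfrac12\norm{\varphi(x)-\yd}^2-\dhat^2\log|\det(\D\varphi(x)-aA)|\Big).
\end{equation}
The case $a=0$ is the log-determinant loss of \cite{H}. Unless stated otherwise, $\dhat=\delta$. The \emph{excess loss} of a model is $\varepsilon=L_a(\varphi)-\inf L_a$, with the infimum over all networks $f$. It therefore accounts for a restricted architecture, for finite training data and for incomplete optimization.

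The noise contributes only the constant $n\delta^2/2$ to \eqref{eq:loss}, so the minimizer depends on $\dhat$ but not on $\delta$. Dividing $A$, $\varphi$ and $\yd$ by $\dhat$ divides the excess loss and all squared errors in the measurement space by $\dhat^2$. In the proofs, we may therefore assume $\dhat=1$.

\section{Preliminaries}
We write $\gamma$ for the standard Gaussian density, $h$ for differential entropy, $I$ for mutual information, $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. For a random vector $u$, we set $\Lnorm{u}=(\E\norm{u}^2)^{1/2}$.

\subsection{Bayes Risk and Gaussian Inequalities}
The Bayes risks in the measurement space and in the solution space at noise level $\sigma$ are
\[
 m(\sigma)=\E\norm{Ax-\E(Ax\mid y^\sigma)}^2,\qquad M(\sigma)=\E\norm{x-\E(x\mid y^\sigma)}^2 .
\]
Both are nondecreasing, and $m(\sigma)\le\min\{n\sigma^2,\E\norm{Ax}^2\}$. We call $(x,x')$ a \emph{posterior pair} at level $\sigma$ if it is distributed like two independent draws from the posterior of the same random measurement $y^\sigma$. Then both components have law $p_X$, and
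\begin{equation}\label{eq:pair}
 \E\norm{A(x'-x)}^2=2m(\sigma),\qquad \E\norm{x'-x}^2=2M(\sigma).
\end{equation}

We use three classical results. Talagrand's inequality \cite{Tal} states that
\begin{equation}\label{eq:tal}
 W_2^2\big(q,\Nor(s,\Id)\big)\le 2\,\KL{q}{\Nor(s,\Id)}
\end{equation}
for every probability measure $q$ and every $s\in\R^n$. The identity of Guo, Shamai and Verdú \cite{GSV} reads
\begin{equation}\label{eq:immse}
 \frac{\dd}{\dd t}\,I\big(Ax;\,y^{1/\sqrt t}\big)=\frac12\,m\big(1/\sqrt t\big).
\end{equation}
Finally, let $PF(z)=\int F\big((z+\zeta)/\sqrt2\big)\gamma(\zeta)\,\dd\zeta$ be the Ornstein--Uhlenbeck operator with correlation $1/\sqrt2$. Borell's reverse hypercontractivity \cite{Bor}, with exponents $\frac12$ and $0$, states that for positive $F\in L^1(\gamma)$
\begin{equation}\label{eq:borell}
 2\log\int\sqrt F\,\gamma\ \le\ \int(\log PF)\,\gamma .
\end{equation}

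We also need an elementary fact about monotone maps. If $H:\R^n\to\R^n$ is $C^1$ and monotone and $t>0$, then all singular values of $t\,\Id+\D H$ are at least $t$. By Hadamard's global inverse function theorem,
\begin{equation}\label{eq:mono}
 t\,\Id+H\ \text{ is a $C^1$-diffeomorphism of $\R^n$, and }\ |\det(t\,\Id+\D H)|\ge t^n .
\end{equation}

\subsection{The Minimizer of Log-Determinant Training}
Let $a=0$ and $\dhat=1$, and let $\mu$ be the density of $Ax$. Since $h(\varphi(x))=h(x)+\E\log|\det\D\varphi(x)|$, the loss $L_0$ differs by a constant from
\[
 J(\varphi)=\tfrac12\E\norm{\varphi(x)-Ax}^2-h(\varphi(x)).
\]
Minimizing $J$ amounts to one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. The next lemma follows from standard arguments for that scheme. It supplements the optimality condition in \cite[Theorem~1]{H} with existence, uniqueness and sufficiency.

\begin{lemma}\label{lem:min}
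There is a convex $\psi:\R^n\to\R$ such that $\rho=e^\psi\gamma$ is a probability density with finite second moment and $T=\nabla\psi$ pushes $\rho$ forward to $\mu$.

For every such $\psi$, the map $T$ is a $C^1$-diffeomorphism of at most linear growth, and $\varphi_0=T\inv\circ A$ is the unique minimizer of $L_0$. Moreover, let $(s,v)$ be any random pair such that $s\sim\mu$ and $v$ has a density $q$ with finite second moment and entropy. Then
\begin{equation}\label{eq:gap}
 \tfrac12\E\norm{v-s}^2-h(v)\ \ge\ J(\varphi_0)+\KL{q}{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Proposition~4.1]{JKO}, the functional $q\mapsto\frac12W_2^2(\mu,q)-h(q)$ has a minimizer $\rho$ among densities with finite second moment. Let $\nabla\psi$ be the Brenier map from $\rho$ to $\mu$ \cite{Bre}. The convex function $\psi$ may a priori take the value $+\infty$, and $\rho$ vanishes a.e.\ outside the interior $\Omega$ of its domain.

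For $\xi\in C_c^\infty(\R^n,\R^n)$ and small $|t|$, the value of the functional at $(\Id+t\xi)_\#\rho$ is at most
\[
 \int\Big(\tfrac12\norm{y+t\xi(y)-\nabla\psi(y)}^2-\log\det(\Id+t\,\D\xi(y))\Big)\rho(y)\,\dd y-h(\rho),
\]
with equality at $t=0$. The derivative at $t=0$ vanishes, which says that $\nabla\rho=(\nabla\psi-y)\rho$ weakly. Hence $\rho\in W^{1,1}(\R^n)$, and $\rho=e^\psi\gamma\,\mathbf 1_\Omega$ after adding a constant to $\psi$. Since $\psi$ has an affine minorant, on any ball we have $\min\{\rho,c\}=c\,\mathbf 1_\Omega$ for some $c>0$. A Sobolev function on a ball that takes only two values is constant. So $\Omega=\R^n$, which proves the first claim.

Now let $\psi$ be as in the statement. Both $\rho$ and $\mu$ are positive and locally Lipschitz. The Brenier map between two such densities on $\R^n$ is a $C^1$-diffeomorphism of $\R^n$; see \cite[Corollary~5]{CF}, the case $n=1$ being elementary. Convexity gives
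\[
 \log\rho(y+z)\ge\log\rho(y)+\ip{T(y)-y}{z}-\tfrac12\norm{z}^2 .
\]
Exponentiating and integrating over $z$ yields $\frac12\norm{T(y)-y}^2\le\frac12\norm{y}^2-\psi(y)$. Thus $T$ grows at most linearly and $\psi$ at most quadratically. In particular, $\log\rho$ is $\rho$-integrable. Since $\varphi_0(x)\sim\rho$, it follows that $\varphi_0$ is a network.

For a pair $(s,v)$ as in the statement, inserting $\rho=e^\psi\gamma$ gives
\[
 \tfrac12\E\norm{v-s}^2-h(v)=\KL{q}{\rho}+\E\big(\psi(v)-\ip{v}{s}\big)+\tfrac12\E\norm{s}^2-\tfrac n2\log2\pi .
\]
For fixed $s$, the unique minimizer of $\psi(v)-\ip{v}{s}$ is $v=T\inv(s)$, and for this choice $q=\rho$. This proves \eqref{eq:gap}, with equality only if $v=T\inv(s)$ almost surely. Taking $(s,v)=(Ax,\varphi(x))$ shows that $\varphi_0$ is the unique minimizer.
\end{proof}

\section{Related Work}
Our starting point is \cite{H}. We place our results relative to three areas: the training of invertible networks for inverse problems, transport methods for flows and denoising, and information inequalities.

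Arndt et al.\ \cite{A23} proved that invertible residual networks \cite{Beh} trained on the forward operator can be convergent regularizations. In \cite{A24}, it was shown that this training uses very little of the prior, while training the inverse approximates the posterior mean. The two regularizers of \cite{H} are meant to close this gap. Besides the log-determinant, that work studies a divergence term, which yields the MAP estimator for strongly log-concave priors. MAP denoisers are also the target in \cite{FBS,Pes}, and the approximation of posteriors by invertible networks with latent variables is analyzed in \cite{VINA}. To our knowledge, no forward training objective was known to come within a dimension-free factor of a Bayes risk for general priors.

Computing steps of the Jordan--Kinderlehrer--Otto scheme with invertible networks is an established technique \cite{Mok,XCX}. The equation in Lemma~\ref{lem:min} is a Gaussian relative of the moment measure equation \cite{CK,San}. Monotone architectures are provided by \cite{Hua,Ahn}. In \cite{Hua}, a multiple of the identity is added to the network to ensure invertibility; our loss differs in leaving the added term out of the determinant. Denoisers that reproduce the prior distribution are studied in \cite{BM,FMM,GTS}, where the factor two in \eqref{eq:pair} is a standard benchmark. The optimal denoisers there are constructed from the posterior. Our lower bound is similar in spirit to Chatterjee's example of a suboptimal least squares estimator \cite{Cha}, although here the penalty is the result of exact training on the true prior.

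Combining Talagrand's inequality with a bound on mutual information is familiar from information theory \cite{BWO}. The use of reverse hypercontractivity for a change of measure, as in Lemma~\ref{lem:shift}, is an idea that we take from Liu, van Handel and Verdú \cite{LHV}. Our stable estimators are compared with the Bayes risk at a somewhat larger noise level. This is natural, because stable estimators cannot follow abrupt changes of the Bayes risk; see \cite{YZ} for results of this type.

\section{Theoretical Results}
To bound the reconstruction error, we have to relate real measurements $Ax+\eta$ to the synthetic measurements $\varphi(x)$ that occur in training. Both lie at a distance of up to about $\sqrt n\,\delta$ from $Ax$, so a direct comparison only gives the noise energy $n\delta^2$. The idea is to compare $Ax+\eta$ with $\varphi(x')$ for a different sample $x'$, chosen so that its residual reproduces $\eta$.

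\subsection{The Residual as a Model of the Noise}
The first theorem holds for arbitrary networks and needs no stability assumption.

\begin{theorem}\label{thm:coupling}
Let $\varphi$ be a network with excess loss $\varepsilon$ for $L_0$, and let $\rho$ be the density of $\varphi_0(x)$ for the exact minimizer $\varphi_0$. There are random vectors $x,x',\eta$ such that $(x,x')$ is a posterior pair at level $\delta$, the vector $\eta\sim\Nor(0,\delta^2\Id)$ is independent of $x$, and
\[
 \E\norm{\varphi(x')-Ax'-\eta}^2+2\delta^2\,\KL{p_Y}{\rho}\ \le\ 2m(\delta)+2\varepsilon .
\]
In particular, taking $\varphi=\varphi_0$ gives $\KL{p_Y}{\rho}\le m(\delta)/\delta^2$.
\end{theorem}

\begin{proof}
Let $\delta=1$. Draw $y^\circ\sim p_Y$, draw $x$ and $x'$ independently from the posterior of $y^\circ$, and set $v=\varphi(x')$. Since $x$ and $v$ are independent given $y^\circ$, the data processing inequality gives
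\[
 I(x;v)\le I(x;y^\circ)=h(p_Y)-\tfrac n2\log(2\pi e).
\]
Let $q_x$ be the conditional law of $v$ given $x$. Then
\begin{align}
 K:=\E\,\KL{q_x}{\Nor(Ax,\Id)}
 &=I(x;v)-h(v)+\tfrac12\E\norm{v-Ax}^2+\tfrac n2\log2\pi\nonumber\\
 &\le h(p_Y)-h(v)+\tfrac12\E\norm{v-Ax}^2-\tfrac n2 .\label{eq:K}
\end{align}
For each $x$, couple $q_x$ optimally with $\Nor(Ax,\Id)$. This can be done measurably in $x$ \cite[Corollary~5.22]{Vil}. On an extension of the probability space, we obtain a vector $y$ with conditional law $\Nor(Ax,\Id)$ given $x$, and \eqref{eq:tal} shows that
\[
 \tfrac12\E\norm{v-y}^2\le K .
\]
The vector $\eta=y-Ax$ is standard Gaussian and independent of $x$. In particular, $y\sim p_Y$.

We now use $y$ as a competitor for the network output $v$. Inequality \eqref{eq:gap} for the pair $(Ax',y)$, together with $J(\varphi_0)=J(\varphi)-\varepsilon$, gives
\[
 h(p_Y)-h(v)\le\varepsilon'+\tfrac12\E\big(\norm{y-Ax'}^2-\norm{v-Ax'}^2\big),
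 \qquad \varepsilon':=\varepsilon-\KL{p_Y}{\rho}.
\]
We insert this into \eqref{eq:K} and write $n=\E\norm{y-Ax}^2$. With $\Delta=A(x'-x)$, we find
\begin{align*}
 \tfrac12\E\norm{v-y}^2
 &\le\varepsilon'+\tfrac12\E\big(\norm{y-Ax'}^2-\norm{v-Ax'}^2+\norm{v-Ax}^2-\norm{y-Ax}^2\big)\\
 &=\varepsilon'+\E\ip{v-y}{\Delta}.
\end{align*}
Completing the square yields $\E\norm{v-y-\Delta}^2\le\E\norm{\Delta}^2+2\varepsilon'$. This is the claim, because $v-y-\Delta=\varphi(x')-Ax'-\eta$ and $\E\norm{\Delta}^2=2m(1)$.
\end{proof}

The noise has energy $n\delta^2$, yet the residual matches it up to $2m(\delta)$. Intuitively, the volume term makes the network magnify those details of $x$ that a measurement cannot resolve, until they look like noise. One can then produce a typical noise vector by changing only these details. Note that $x'$ depends on $\eta$; we do not claim that it is a posterior sample for the measurement $Ax+\eta$.

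\subsection{Regularization by Shifted Log-Jacobian-Determinant}
Theorem~\ref{thm:coupling} places each measurement close to a point $\varphi(x')$ at which the inverse network returns a good answer. What remains is to make the inverse stable, and this is the purpose of the shift. We call a model $\varphi=aA+f$ \emph{monotone} if
\[
 \ip{f(x)-f(x')}{A(x-x')}\ge0\qquad\text{for all }x,x' .
\]
This can be built into the architecture, for instance by taking $f=\nabla u\circ A$ with a convex potential $u$. The loss \eqref{eq:loss} is then a convex functional of $u$.

\begin{theorem}\label{thm:main}
Let $0<a\le\frac12$. The loss $L_a$ has a unique minimizer, and this minimizer is monotone. Every monotone model $\varphi$ with excess loss $\varepsilon$ has the following properties.
\begin{enumerate}
\item[(i)] Stability: $\varphi$ is a $C^1$-diffeomorphism, and $A\varphi\inv$ is $\frac1a$-Lipschitz.
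\item[(ii)] Forward approximation: $\Lnorm{\varphi(x)-Ax}\le\sqrt n\,\delta+\sqrt{2\varepsilon}$.
\item[(iii)] Reconstruction:
\[
 \E\norm{A\varphi\inv(\yd)-Ax}^2\le\frac{8(1-a)^2}{a^2}\,m\Big(\frac{\delta}{1-a}\Big)+\frac{4\varepsilon}{a^2}.
\]
\end{enumerate}
For $a=\frac12$, the last bound is $8\,m(2\delta)+16\varepsilon$.
\end{theorem}

\begin{proof}
Let $\delta=1$ and $B=(1-a)A$. Since $\varphi(x)-\yd=f(x)-(Bx+\eta)$, the value $L_a(\varphi)$ is the unshifted loss of $f$ for the operator $B$. By Lemma~\ref{lem:min}, the unique minimizer has the form $f=T\inv\circ B$ with $T$ the gradient of a convex function. It is therefore monotone.

(i) For a monotone model, $H=A\circ f\inv$ is a monotone $C^1$ map. By \eqref{eq:mono}, the map $\varphi=(\Id+aH)\circ f$ is a diffeomorphism. Moreover,
\begin{equation}\label{eq:strong}
 \ip{\varphi(x_1)-\varphi(x_2)}{A(x_1-x_2)}\ge a\norm{A(x_1-x_2)}^2,
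\end{equation}
and the Cauchy--Schwarz inequality gives the Lipschitz bound.

(ii) Let $E=\E\norm{\varphi(x)-Ax}^2=\E\norm{f(x)-Bx}^2$. We may assume $E>n$. For $t=\sqrt{n/E}$, consider
\[
 f_t=tf+(1-t)B=\big(t\,\Id+(1-t)(1-a)H\big)\circ f .
\]
By \eqref{eq:mono}, this is a diffeomorphism with $\log|\det\D f_t|\ge\log|\det\D f|+n\log t$. It is a network, since the finite second moment of $f_t(x)$ bounds its entropy from above. The loss of $f$ exceeds that of $f_t$ by at most $\varepsilon$. Using $\log t\ge1-1/t$, we obtain
\[
 2\varepsilon\ge(1-t^2)E+2n\log t\ge E-n+2n-2\sqrt{nE}=(\sqrt E-\sqrt n)^2 .
\]

(iii) Observing $Bx+\eta$ is equivalent to observing $Ax$ at noise level $1/(1-a)$. Put $m_+=m(1/(1-a))$, so that the Bayes risk for estimating $Bx$ is $(1-a)^2m_+$. We apply Theorem~\ref{thm:coupling} to $f$ and $B$, and set
\[
 \Delta=A(x'-x),\qquad \Theta=f(x')-Bx'-\eta=\varphi(x')-Ax'-\eta .
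\]
With $y=Ax+\eta$, the pair $(x,y)$ has the law of signal and measurement in the original problem, and
\begin{equation}\label{eq:DT}
 \varphi(x')-y=\Delta+\Theta,\qquad \Lnorm{\Delta}^2=2m_+,\qquad \Lnorm{\Theta}^2\le2(1-a)^2m_++2\varepsilon .
\end{equation}
Let $\hat x=\varphi\inv(y)$, $w=A(x'-\hat x)$ and $e=\Delta+\Theta$. Inequality \eqref{eq:strong} gives $\ip{e}{w}\ge a\norm{w}^2$, or equivalently $\norm{w-\frac{e}{2a}}\le\norm{\frac{e}{2a}}$. Since $A(\hat x-x)=\Delta-w$ and $a\le\frac12$,
\[
 \norm{A(\hat x-x)}\le\Big\|\Delta-\frac{e}{2a}\Big\|+\Big\|\frac{e}{2a}\Big\|
 \le\frac{(1-a)\norm{\Delta}+\norm{\Theta}}{a}.
\]
The expected square is thus at most $2a^{-2}\big((1-a)^2\Lnorm{\Delta}^2+\Lnorm{\Theta}^2\big)$, and \eqref{eq:DT} concludes the proof.
\end{proof}

Since $\E\norm{\varphi(x)-\yd}^2=\E\norm{\varphi(x)-Ax}^2+n\delta^2$, this proves \eqref{eq:headline}. The excess loss enters with a factor that depends on $a$ alone. Hence any optimization or generalization bound for the forward loss is also a bound for the reconstruction. A small shift brings the comparison noise level arbitrarily close to $\delta$, at the price of a larger constant.

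For denoising, part (iii) bounds the full reconstruction error. The following corollary removes the change of noise level for log-concave priors, and treats the error in $x$ for ill-conditioned operators.

\begin{corollary}\label{cor:x}
Let $\varphi$ be a model with excess loss $\varepsilon$ for $L_a$.
\begin{enumerate}
\item[(i)] If $a=\frac12$, $\varphi$ is monotone and $p_X$ is log-concave, then
\[
 \E\norm{A\varphi\inv(\yd)-Ax}^2\le32\,m(\delta)+16\varepsilon .
\]
\item[(ii)] Group the right singular vectors of $A$ into bands, within each of which the singular values differ by at most a factor $\kappa$. Suppose that the components of $x$ in the different bands are independent. Then the minimizer for $a=\frac12$ satisfies
\[
 \E\norm{\varphi\inv(\yd)-x}^2\le8\kappa^2M(2\delta).
\]
\item[(iii)] Let $0\le a\le\frac12$ and $\sigma=\delta/(1-a)$. If $\varphi$ has a $\Lambda$-Lipschitz inverse, then for every prior, and without monotonicity,
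\[
 \Lnorm{\varphi\inv(\yd)-x}\le\sqrt{2M(\sigma)}+\Lambda\sqrt{8m(\sigma)+4\varepsilon}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $g(t)=m(1/\sqrt t)$, and let $C_t$ be the posterior covariance of $Ax$ at noise level $1/\sqrt t$. Then $g=\E\operatorname{tr}C_t$ and $g'=-\E\operatorname{tr}C_t^2$ \cite{PP}. The posterior of $Ax$ is $t$-strongly log-concave, so $C_t\preceq t\inv\Id$ by the Brascamp--Lieb inequality \cite{BL}. Hence $(tg)'\ge0$, which gives $m(2\delta)\le4m(\delta)$.

(ii) In the singular bases, the problem splits into independent problems, one per band. The sum of their potentials from Lemma~\ref{lem:min} satisfies the condition of that lemma for the full problem. So the minimizer acts on each band as the minimizer for that band. Let $\sigma_j$ be the smallest singular value in band $j$, and let $m_j$ and $M_j$ be its Bayes risks. By Theorem~\ref{thm:main}, the error in this band is at most $8\sigma_j^{-2}m_j(2\delta)\le8\kappa^2M_j(2\delta)$. It remains to sum over $j$.

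(iii) The derivation of \eqref{eq:DT} uses neither monotonicity nor $a>0$. The claim follows from \eqref{eq:pair}, \eqref{eq:DT} and $\norm{\varphi\inv(y)-x}\le\norm{x'-x}+\Lambda\norm{\Delta+\Theta}$.
\end{proof}

Part (ii) with $\kappa=1$ covers the priors with independent spectral components studied in \cite{A24}, whatever the condition number of $A$. In part (iii), the usual stability argument would produce the noise term $\Lambda\sqrt n\,\delta$. Log-determinant training replaces $n$ by the effective dimension $m(\sigma)/\delta^2$, up to a constant.

\begin{remark}\label{rem:singular}
For singular $A$ we do not claim that a minimizer exists, but the estimates of Theorem~\ref{thm:main} and Corollary~\ref{cor:x}(iii) remain valid. Indeed, they only need the inequality $\inf J\le\frac12\E\norm{y-Ax'}^2-h(y)$ in the proof of Theorem~\ref{thm:coupling}. To obtain it, take invertible $A_k\to A$ with minimizers $\varphi_k$, and apply \eqref{eq:gap} to the pairs $(A_kx',y)$. The proof of Theorem~\ref{thm:main}(ii) also works for $a=0$ and gives $\E\norm{\varphi_k(x)-A_kx}^2\le n$. Therefore the losses of $\varphi_k$ for $A_k$ and for $A$ differ by $o(1)$.
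\end{remark}

\subsection{Regularization without the Shift}
We return to the loss $L_0$. In \cite{H}, it is derived from a conditional normalizing flow, which would generate samples by adding noise to the measurement before inverting. These are not posterior samples. We show that their mean is nevertheless near-optimal, while a single pass through the inverse network satisfies a weaker bound.

\begin{theorem}\label{thm:upper}
Let $\varphi_0$ be the minimizer of $L_0$ with weight $\dhat$.
\begin{enumerate}
\item[(i)] Let $\dhat=\sqrt2\,\delta$ and $\bar x(y)=\E_\xi\,\varphi_0\inv(y+\xi)$, where $\xi\sim\Nor(0,\delta^2\Id)$. Then
\[
 \E\norm{A\bar x(\yd)-Ax}^2\le10\,m(2\delta).
\]
\item[(ii)] Let $\dhat=\delta$. Then
\[
 \E\norm{A\varphi_0\inv(\yd)-Ax}^2\le25\sqrt{n\delta^2\,m(\sqrt2\,\delta)} .
\]
\end{enumerate}
\end{theorem}

No Lipschitz bound is available here. In its place, we show that the error cannot correlate strongly with any perturbation of the noise that has small relative entropy. Let $\dhat=1$, let $\psi,\rho,T$ be as in Lemma~\ref{lem:min}, and let $s=Ax$ and $y=s+\eta$ with $\eta\sim\gamma$ independent of $s$. Recall that $A\varphi_0\inv=T$.

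\begin{lemma}\label{lem:shift}
Let $u$ be a square-integrable random vector, which may depend on $s$ and $\eta$. Let $Q_s$ be the conditional law of $\eta+u$ given $s$. Then
\[
 \E\ip{T(y)-s}{u}\le2\,\E\,\KL{Q_s}{\gamma}+\tfrac54\,m(\sqrt2).
\]
\end{lemma}

\begin{proof}
Put $F_s(z)=\rho(s+z)/\gamma(z)$. The function $\log F_s$ is convex with gradient $T(s+z)-s$, and it grows at most quadratically in $(s,z)$. Therefore
\begin{equation}\label{eq:convex}
 \E\ip{T(y)-s}{u}\le\E\log F_s(\eta+u)-\E\log F_s(\eta).
\end{equation}
We will use twice that for a density $q$ and $\sigma>0$,
\[
 \E\,\KL{\Nor(s,\sigma^2\Id)}{q}=I(s;s+\sigma\eta)+\KL{\operatorname{law}(s+\sigma\eta)}{q}.
\]
Together with Theorem~\ref{thm:coupling}, it bounds the last term of \eqref{eq:convex}:
\[
 -\E\log F_s(\eta)=\E\,\KL{\Nor(s,\Id)}{\rho}\le I(s;s+\eta)+m(1).
\]
For the other term, fix $s$ and let $v\sim\rho$ and $\zeta\sim\gamma$ be independent. Relative to $\gamma$, the function $F_s$ is the density of $v-s$. Since $P$ is self-adjoint, $PF_s$ is the density of $(v-s+\zeta)/\sqrt2$. The Gibbs variational inequality, applied to $\frac12\log F_s$, and \eqref{eq:borell} give
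\begin{align*}
 \int\log F_s\,\dd Q_s-2\,\KL{Q_s}{\gamma}
 &\le2\log\int\sqrt{F_s}\,\gamma\\
 &\le\int(\log PF_s)\,\gamma=-\KL{\Nor(s,2\,\Id)}{\rho*\gamma}.
\end{align*}
The average of the right-hand side over $s$ is at most $-I(s;s+\sqrt2\eta)$. By \eqref{eq:immse}, we have $I(s;s+\eta)-I(s;s+\sqrt2\eta)\le\frac14m(\sqrt2)$. Inserting these bounds into \eqref{eq:convex} and using $m(1)\le m(\sqrt2)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\eta=\eta_1+\eta_2$ with independent $\eta_i\sim\Nor(0,\frac12\Id)$, abbreviate $m_+=m(\sqrt2)$, and set
\[
 V=T(y)-s,\qquad \bar V=\E(V\mid s,\eta_1),\qquad R=\E\norm{V}^2,\qquad \bar R=\E\norm{\bar V}^2 .
\]
Both $R$ and $\bar R$ are finite, since $T$ grows at most linearly.

(i) Here $\delta=1/\sqrt2$, and the error in question is $\bar R$. Take $u=\bar V/4$. Given $(s,\eta_1)$, the vector $\eta_2+u$ is a translate of $\eta_2$, and their laws have relative entropy $\norm{u}^2$. By data processing, $\E\,\KL{Q_s}{\gamma}\le\bar R/16$. Lemma~\ref{lem:shift} gives $\bar R/4\le\bar R/8+\frac54m_+$, that is, $\bar R\le10m_+$.

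(ii) Here $\delta=1$, and the error in question is $R$. Take $u=V/2$. Given $s$, the map $\eta\mapsto\eta+u$ is a diffeomorphism with Jacobian determinant at least one, by \eqref{eq:mono}. It does not decrease entropy, so
\[
 \E\,\KL{Q_s}{\gamma}\le\tfrac12\E\norm{\eta+u}^2-\tfrac n2=\tfrac12\E\ip{\eta}{V}+\tfrac18R .
\]
Lemma~\ref{lem:shift} now gives $R\le4\,\E\ip{\eta}{V}+5m_+$. By the symmetry between $\eta_1$ and $\eta_2$ and the bound on $\bar R$,
\[
 \E\ip{\eta}{V}=2\,\E\ip{\eta_1}{\bar V}\le\sqrt{2n\bar R}\le\sqrt{20\,n\,m_+}.
\]
Since $m_+\le2n$, we obtain $R\le(4\sqrt{20}+5\sqrt2)\sqrt{n\,m_+}\le25\sqrt{n\,m_+}$.
\end{proof}

The dimension in part (ii) is not an artifact of the proof. The bound is attained up to a constant for all ratios $m/\delta^2$ between order $\log n$ and order $n$, and the counterexample persists if the weight $\dhat$ exceeds the noise level.

\begin{theorem}\label{thm:lower}
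There are absolute constants $c,C>0$ with the following property. Let $A=\Id$, $n\ge2$, $0<\delta\le\dhat$ and $C\log n\le b\le cn$. Then there is a smooth positive prior with $\E\norm{x}^2\le b\,\dhat^2$ for which the minimizer of $L_0$ satisfies
\[
 \E\norm{\varphi_0\inv(\yd)-x}^2\ge\tfrac1{100}\sqrt{nb}\;\dhat^2 .
\]
For this prior, $m(\sigma)\le b\,\dhat^2$ at every noise level $\sigma$.
\end{theorem}

\begin{proof}
Let $\dhat=1$. We first construct $\psi$ and then define the prior so that Lemma~\ref{lem:min} applies. Define $\theta$ and $t$ by $b=2n\theta^2$ and $t^2=\theta/2$. By the choice of $c$ and $C$, we may assume that $\theta\le1/128$ and that $n\theta^2/\log n$ exceeds any given absolute constant.

\emph{A covering of the sphere.} There are $N\le9n^3(1-t^2)^{-n/2}$ unit vectors $\omega_j$ such that
\begin{equation}\label{eq:cover}
 \max_j\ip{\omega_j}{y}\ge t\norm{y}\qquad\text{for all }y .
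\end{equation}
To see this, note that the cap $\{\omega:\ip{\omega}{e}\ge t'\}$ around a unit vector $e$ projects onto an $(n-1)$-ball of radius $\sqrt{1-t'^2}$. The area of the sphere is at most $2n$ times the volume of the unit $(n-1)$-ball, so the cap has normalized measure at least $(1-t'^2)^{n/2}/(2n)$. For $t'=t+1/n$, we have $1-t'^2\ge(1-t^2)(1-1/n)$, and the measure is at least $\pi_0=(1-t^2)^{n/2}/(4n)$. Take a $\frac1n$-net of the sphere with at most $(3n)^n$ points, and draw $N=\lceil2n^2/\pi_0\rceil$ independent uniform unit vectors. The probability that they miss the cap around some net point is at most $(3n)^ne^{-2n^2}<1$. This gives \eqref{eq:cover}.

\emph{The prior.} Let $\rho_1=e^{\psi_1}\gamma$ be the density of $\Nor(0,(1-\theta)\inv\Id)$, so that
\[
 \psi_1(y)=\tfrac\theta2\norm{y}^2+\tfrac n2\log(1-\theta).
\]
Put $c_j=t\sqrt n\,\omega_j$, so that $\norm{c_j}^2=n\theta/2$, and
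\[
 k(y)=\max_j\ip{c_j}{y}-\tfrac{n\theta}{4}-\log(2N).
\]
Bounding the maximum of the exponentials by their sum gives $\int e^k\gamma\le\frac12$. Let $\psi_2$ be the convolution of $k$ with an even smooth probability density supported in the ball of radius $\tau$. Then $\psi_2$ is smooth and convex, and $k\le\psi_2\le k+\log2$ for small $\tau$. Hence $\rho_2=e^{\psi_2}\gamma$ has mass at most one. Moreover, $\norm{\nabla\psi_2}^2\le n\theta/2$, with equality outside the $\tau$-neighborhood $S_\tau$ of the finitely many hyperplanes $\ip{c_i-c_j}{y}=0$, $c_i\ne c_j$. We take $\tau$ so small that $S_\tau$ has probability at most $\frac14$ under every translate of $\Nor(0,\delta^2\Id)$.

Now let
\[
 \rho=\frac{\rho_1+\theta\rho_2}{Z},\qquad \psi=\log\frac\rho\gamma,\qquad \lambda=\frac{\theta\rho_2}{\rho_1+\theta\rho_2},
\]
where $Z\ge1$ normalizes $\rho$. Then
\begin{align*}
 T=\nabla\psi&=(1-\lambda)\,\theta y+\lambda\nabla\psi_2,\\
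 \nabla^2\psi&=(1-\lambda)\,\theta\,\Id+\lambda\nabla^2\psi_2+\lambda(1-\lambda)(\theta y-\nabla\psi_2)^{\otimes2}.
\end{align*}
Since $\psi_2$ is Lipschitz and $\psi_1$ grows quadratically, $1-\lambda$ has a positive lower bound. So $\psi$ is smooth and strongly convex, and its Hessian grows at most quadratically. It follows that $T$ is a smooth diffeomorphism and that $p_X=T_\#\rho$ is a smooth positive density with $\E|\log p_X(x)|<\infty$. By convexity of the squared norm,
\[
 \E\norm{x}^2=\int\norm{T}^2\rho\le\int\theta^2\norm{y}^2\rho_1+\theta\,\frac{n\theta}2
 =\frac{n\theta^2}{1-\theta}+\frac{n\theta^2}{2}\le b .
\]
Lemma~\ref{lem:min} shows that $\varphi_0\inv=T$ for this prior.

\emph{The error.} Write $\norm{y}=r\sqrt n$. From \eqref{eq:cover}, $\log(1-t^2)\ge-t^2-t^4$ and $\log(1-\theta)\le-\theta-\theta^2/2$, we get
\[
 \psi_2(y)\ge\frac{n\theta}2(r-1)-\frac{n\theta^2}8-\log(18n^3),\qquad
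 \psi_1(y)\le\frac{n\theta}2(r^2-1)-\frac{n\theta^2}4 .
\]
Suppose that $r\le1+\theta/10$. Then $r(r-1)\le\theta/8$, and so
\[
 \frac{\theta\rho_2(y)}{\rho_1(y)}\ge\frac{\theta\,e^{n\theta^2/16}}{18n^3}\ge3 ,
\]
because $n\theta^2/\log n$ is large. Thus $\lambda(y)\ge\frac34$. If also $y\notin S_\tau$, then
\[
 \norm{T(y)}\ge\tfrac34\sqrt{n\theta/2}-2\theta\sqrt n\ge\tfrac12\sqrt{n\theta/2}.
\]
It remains to check that measurements are likely to meet both conditions. Since $\delta\le1$,
\[
 \E\big(\norm{\yd}^2-n\big)_+\le\E\big|\norm{\eta}^2-n\delta^2\big|+2\,\E|\ip{x}{\eta}|+\E\norm{x}^2\le2\sqrt n+2n\theta^2 .
\]
The event $r>1+\theta/10$ implies $\norm{\yd}^2-n>n\theta/5$. By Markov's inequality, its probability is at most $10/(\theta\sqrt n)+10\theta\le\frac14$. Hence both conditions hold with probability at least $\frac12$, and $\Lnorm{T(\yd)}\ge\frac14\sqrt{n\theta}$. As $\Lnorm{x}\le\theta\sqrt{2n}\le\frac18\sqrt{n\theta}$, we conclude that
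\[
 \E\norm{T(\yd)-x}^2\ge\frac{n\theta}{64}\ge\frac{\sqrt{nb}}{100}.\qedhere
\]
\end{proof}

The prior in this proof consists essentially of a narrow Gaussian and many rare, distant modes. The synthetic measurements of the Gaussian part lie on a slightly larger sphere than the real ones, and the network assigns the space inside to the rare modes. Real measurements are therefore decoded as rare modes. For $\dhat=\delta$ and $b=C\log n$, the error exceeds that of the constant estimate $0$ by a factor of order $\sqrt{n/\log n}$. On the same prior, the shifted loss has error at most $8b\,\delta^2$.

\section{Closed-Form Examples}
We compare the training strategies in cases that can be computed by hand; we report no numerical experiments.

\subsection{Gaussian Priors}
Let $n=1$, $\delta=1$ and $Ax\sim\Nor(0,\nu)$. All strategies then return $\varphi=kA$ for a scalar $k$. The two errors are
\[
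 \E(\varphi(x)-Ax)^2=(k-1)^2\nu,\qquad \E(A\varphi\inv(\yd)-Ax)^2=\frac{(k-1)^2\nu+1}{k^2},
\]
and the Bayes risk is $\nu/(1+\nu)$. The small singular values of an ill-posed problem correspond to $\nu\to0$, where we find the following.
\begin{center}
\begin{tabular}{llcc}
\hline
training & $k$ & forward & reconstruction\\
\hline
approximation & $1$ & $0$ & $1$\\
reconstruction or divergence & $1+1/\nu$ & $1/\nu$ & $\sim\nu$\\
log-determinant with shift $a$ & $(k-1)(k-a)=1/\nu$, $k>1$ & $\to1$ & $\sim2\nu$\\
\hline
\end{tabular}
\end{center}
The first row loses an unbounded factor in reconstruction, and the second has unbounded forward error. The last row shows that Theorem~\ref{thm:main}(ii) is sharp for $\varepsilon=0$, and that the constant $8$ in \eqref{eq:headline} cannot be lowered below $2$.

For an ill-posed example, let $A$ have singular values $j^{-\alpha}$ with $\alpha>0$. Let $x$ have independent centered Gaussian components along the singular vectors, with standard deviations $j^{-\beta}$ and $\beta>\frac12$. Suppose that $j_*=\delta^{-1/(\alpha+\beta)}$ lies in $[1,n]$. The inverse of the minimizer has Lipschitz constant
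\[
 \Lambda\le\max_j\min\{j^\alpha,j^{-\beta}/\delta\}\le j_*^\alpha,
\]
while $m(\delta)\asymp\delta^2j_*$ and $M(\delta)\asymp\delta^2j_*^{2\alpha+1}$. Hence $\Lambda^2m(\delta)\lesssim M(\delta)$. The general bound of Corollary~\ref{cor:x}(iii) therefore gives the optimal rate here, uniformly in the discretization level $n$.

\subsection{Comparison with MAP Estimation}
No strategy that targets the MAP estimator can satisfy a bound like \eqref{eq:headline}, even for $n=1$ and $A=\delta=1$. Take the prior $(1-\nu)\,\Nor(0,\nu)+\nu\,\Nor(1,\tau^2)$ and let $\tau\to0$. The second peak becomes arbitrarily high, so the MAP estimate tends to $1$ in probability, and its limiting error is at least $1-\nu$. The Bayes risk at every noise level is at most $2\nu+o(1)$, and $\nu$ can be arbitrarily small.

\section*{Conclusion}
We have shown that forward training alone can make an invertible network a stable and nearly Bayes-optimal reconstruction method, while it remains a model of the operator up to the noise level. The reason is that the log-determinant turns the residual of the network into a model of the noise. For the original regularizer, this supports the connection to the posterior mean after averaging, but not for a single pass, whose worst-case error we have determined. Shifting the Jacobian by half of the operator gives the guarantee for a single pass.

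Our results have three limitations. The bound for arbitrary priors concerns the error after applying $A$; for the error in $x$ under strong ill-conditioning, we need independent spectral bands or a Lipschitz constant of the inverse. The noise is Gaussian, and its level has to be known. Finally, we bound the reconstruction error in terms of the excess loss, and do not determine how much data or how large a network is needed to make that excess small.

\end{document}
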